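# Sharp Learning Time of Capped SR1 Constraint Models for Indefinite Quadratics along Random Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-Newton SQCQP method of Tiwari and Ansary learns each constraint Hessian by symmetric rank-one (SR1) updates. An update is rejected if its normalized denominator is below $\kappa$ or if the new matrix has Frobenius norm above a cap $M$. This paper determines the cost of these safeguards for a quadratic constraint in $n$ variables whose Hessian eigenvalues have moduli in a fixed interval $[a,1]$, with a fixed proportion of each sign. Along independent uniformly random directions, unsafeguarded SR1 recovers the Hessian in $n$ steps. For $n\ge K$, $M\ge K\sqrt n$ and $\kappa\le1/K$, where $K$ is an absolute constant, the safeguarded update takes
$$\exp\big(\Theta(n^2/M^2+\kappa^2n+\log n)\big)$$
steps with high probability. A cap proportional to the Frobenius norm of the true Hessian therefore makes learning exponentially slow. The lower bound holds for every rule that enforces the safeguards by skipping updates, and for every step sequence independent of a uniformly random orientation of the Hessian. It is realized by a run of the SQCQP method with an inactive constraint. Steps that adapt to the Hessian are not covered.

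## 1 Introduction

Sequential quadratically constrained quadratic programming (SQCQP) keeps a quadratic model of every constraint in its subproblems [2, 3]. Tiwari and Ansary [1] proposed a variant, VR-QN-SQCQP, in which these models are learned from gradient differences by SR1 updates. Their global analysis requires bounded models. Boundedness is enforced by rejecting any update that exceeds a Frobenius-norm cap, in addition to the usual denominator test. Their local analysis assumes that the models become accurate along the search directions. In one of their experiments the cap is set to an analytical bound on the true Hessian, and adaptive safeguarding is proposed for future study. This raises the question of how much room the cap must leave if the Hessian is to be learned.

On a quadratic, SR1 is exact after $n$ linearly independent steps if all updates are defined [4]. Conn, Gould and Toint [5] proved convergence to the Hessian for smooth functions under uniform linear independence; see also Arguillère [6]. Khalfan, Byrd and Schnabel [7] obtained multistep superlinear convergence without that condition, assuming among other things bounded matrices. These results assume that the updates pass the denominator test, and they impose no cap. Random directions are used in the sampled SR1 method of Berahas et al. [8] and are analyzed by Lin, Ye and Zhang [9] for a semidefinite approximation error. An SR1 update on a quadratic is also a step of symmetric elimination; growth in Gaussian elimination on random matrices is studied by Urschel [10]. To the author's knowledge, the time lost to the SR1 safeguards on an indefinite Hessian has not been determined before.

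Three results are established. The first and third concern the indefinite Hessians described in the abstract.

1. Suppose that $T$ steps have a rotation-invariant joint law. With high probability, every selection of updates that comes close to recovering the Hessian passes through an error of Frobenius norm $\Omega(n/\sqrt{\log(nT)})$ and a normalized denominator $O(\sqrt{\log(nT)/n})$ (Theorem 4.1).
2. For independent uniform directions, and in the parameter range of the abstract, the rule of [1] attains the resulting lower bound up to a constant factor in the exponent (Theorem 4.2). If $\kappa^2n=O(\log n)$, polynomial-time learning is possible exactly when $M=\Omega(n/\sqrt{\log n})$, although the Hessian itself has Frobenius norm at most $\sqrt n$.
3. A run of VR-QN-SQCQP is constructed whose steps are uniformly linearly independent, while the directional curvature error of an inactive constraint stays bounded away from zero for $\lfloor n^{-1}\exp(cn^2/M^2)\rfloor$ iterations (Theorem 5.1).

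The proofs follow the resolvent of the inverse error along approximate characteristics. The transport equation for random compressions is known in free probability [11], and the use of characteristics to reach small spectral scales comes from random matrix theory [12, 13]. The additional difficulty here is that the compressions are selected from as many as exponentially many candidates.

Section 2 fixes the setting, and Section 3 gives a spectral description of one update. Section 4 proves the lower and upper bounds. Section 5 presents the example, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

Throughout, $n\ge2$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the imaginary unit by $\mathrm i$. Unsubscripted constants $c,K>0$ may change between occurrences.

Consider a quadratic constraint with Hessian $A\in\mathbb S^n$ and nonzero steps $s^0,s^1,\ldots$. As in [1], the model starts at $C^0=0$. Put $E^k=A-C^k$ and $v^k=E^ks^k$. When $(v^k)^\top s^k\ne0$, the trial matrix is
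$$C^{k+1}_{\rm trial}=C^k+\frac{v^k(v^k)^\top}{(v^k)^\top s^k}.\tag{2.1}$$
The safeguards of [1] are
$$|(v^k)^\top s^k|\ge\kappa\|v^k\|\|s^k\|,\qquad \|C^{k+1}_{\rm trial}\|_F\le M.\tag{2.2}$$
Neither (2.1) nor (2.2) depends on the length of $s^k$.

**Definition 2.1 (Skipping rules).** A *skipping rule* either accepts the trial matrix or sets $C^{k+1}=C^k$. Its decisions may depend on $A$ and on all steps, including future ones. It is *$(M,\kappa)$-safeguarded* if every accepted update satisfies (2.2). The *standard rule*, used in [1], accepts whenever (2.1) is defined and (2.2) holds. The *learning time* is $\tau=\inf\{k:C^k=A\}$.

**Definition 2.2 (Indefinite Hessians).** For $a\in(0,1/2]$, the class $\mathcal A_n(a)$ consists of the matrices in $\mathbb S^n$ whose eigenvalues have moduli in $[a,1]$, with at least $an$ positive and at least $an$ negative.

**Definition 2.3 (Isotropic sequences).** A random sequence $(s^0,\ldots,s^{T-1})$ is *isotropic* if $(Os^0,\ldots,Os^{T-1})$ has the same law for every orthogonal $O$.

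Independent uniform directions are isotropic, but independence is not required. In particular, suppose that the Hessian is $OAO^\top$, where $O$ is Haar distributed and independent of an otherwise arbitrary step sequence. Changing coordinates gives the Hessian $A$ and the isotropic sequence $(O^\top s^k)$.

Two standard estimates are used for independent standard Gaussian variables $g_\alpha$. If $b_\alpha\in\mathbb C$, $|b_\alpha|\le1$ and $\sum|b_\alpha|^2\le N$, Bernstein's inequality [14, Section 2.8] gives
$$\mathbb P\Big(\Big|\sum b_\alpha(g_\alpha^2-1)\Big|>\tfrac14(\sqrt{tN}+t)\Big)\le4e^{-ct},\qquad t>0,\tag{2.3}$$
with $c$ absolute. The Chernoff bound gives
$$\mathbb P(g_1^2+\cdots+g_p^2\le\omega p)\le(e\omega)^{p/2},\qquad0<\omega<1.\tag{2.4}$$

## 3 Spectral Representation of the SR1 Update

Constants in this section are absolute. The *compression* of an operator to a subspace is its restriction followed by orthogonal projection onto that subspace. The first lemma is the familiar relation between Schur complements and inverses.

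**Lemma 3.1 (Compression of the inverse error).** *Let $E\in\mathbb S^n$ have range $V$, and put $F=(E|_V)^{-1}$. If $s^\top Es\ne0$, then $E_+=E-Ess^\top E/(s^\top Es)$ has range $V_+=V\cap s^\perp$. Its inverse on $V_+$ is the compression of $F$ to $V_+$.*

*Proof.* Replacing $s$ by its projection onto $V$ changes neither $E_+$ nor $V_+$. Since $E_+s=0$, the range of $E_+$ lies in $V_+$. For $x\in V_+$, the vector $FE_+x$ differs from $x$ by a multiple of $s$, so its projection onto $V_+$ is $x$. ∎

Write $F_j$ for the inverse of the error on its range after $j$ accepted updates. If $A$ is nonsingular, the accepted steps are linearly independent, and $F_j$ is the compression of $A^{-1}$ to their orthogonal complement. For $A\in\mathcal A_n(a)$ this gives $\|F_j\|\le1/a$. Hence
$$\text{after $j$ acceptances, the error has $n-j$ nonzero eigenvalues, all of modulus at least $a$.}\tag{3.1}$$

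Now let $F$ be any symmetric operator on a space $V$ of dimension $1\le d\le n$, with eigenvalues $\lambda_\alpha$. Let $g\in V\setminus\{0\}$ have coordinates $g_\alpha$ in an orthonormal eigenbasis, and let $F_+$ be the compression of $F$ to $V\cap g^\perp$. For $y=\operatorname{Im}z>0$, define
$$m(z)=\sum_\alpha\frac1{\lambda_\alpha-z},\qquad \widehat m(z)=\sum_\alpha\frac{g_\alpha^2}{\lambda_\alpha-z},\qquad N(z)=y\operatorname{Im}m(z)=\sum_\alpha\frac{y^2}{|\lambda_\alpha-z|^2}.$$
The functions $m_+$ and $m_j$ are defined in the same way from $F_+$ and $F_j$. Cramer's rule and logarithmic differentiation give
$$\widehat m(z)=\|g\|^2\frac{\det(F_+-z)}{\det(F-z)},\qquad m_+-m=-\frac{\widehat m'}{\widehat m}.\tag{3.2}$$

Let $\mathcal D=\{z:|z|\le n,\ \operatorname{Im}z\ge1/n\}$. The *deviation level* $\ell(F,g)$ is the least $\ell\ge1$ such that
$$\max\big\{y|\widehat m(z)-m(z)|,\ y^2|\widehat m'(z)-m'(z)|\big\}\le\sqrt{\ell N(z)}+\ell\qquad(z\in\mathcal D).\tag{3.3}$$

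**Lemma 3.2 (Tail of the deviation level).** *There are $c_1\in(0,1]$ and $K_1$ such that, for a standard Gaussian vector $g$ in $V$,*
$$\mathbb P(\ell(F,g)>t)\le n^{K_1}e^{-c_1t}\qquad(t\ge0).$$

*Proof.* It suffices to treat $t\ge1$. The two quantities in (3.3) have the form $|\sum b_\alpha(g_\alpha^2-1)|$, where $b_\alpha=(y/(\lambda_\alpha-z))^q$ and $q=1,2$. These coefficients satisfy $|b_\alpha|\le1$ and $\sum|b_\alpha|^2\le N(z)$.

The coefficients and the summands of $N$ are $Kn$-Lipschitz on $\mathcal D$. Choose a net of at most $n^K$ points such that passing to the nearest net point changes each of them by at most $1/(4n)$. Apply (2.3) on the net, and require also that $\max g_\alpha^2\le t$. The total failure probability is at most $8n^Ke^{-ct}+2ne^{-t/2}$. On the complementary event, both quantities in (3.3) are at most
$$\tfrac14\big(\sqrt{t(N+1)}+t\big)+\tfrac t4\le\sqrt{tN}+t$$
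throughout $\mathcal D$. ∎

The next lemma shows that $m$ is nearly preserved if $z$ is moved by $1/m(z)$ during a compression.

**Lemma 3.3 (One-step transport).** *Let $z\in\mathcal D$, $y=\operatorname{Im}z$ and $w\in\{m(z),m_+(z)\}$. Suppose that $X=y|w|\ge8$, $|\delta|\le2/|w|$ and $\ell\ge\ell(F,g)$. Put $\theta=\operatorname{Im}w/|w|$. Then both $|m_+(z+\delta)-m(z)|$ and $|m_+(z)-m(z-\delta)|$ are at most*
$$|w|\left[\frac{\theta\,|w\delta-1|}{X}+K\,\frac{\sqrt{\ell\theta X}+\ell}{X^2}\right].\tag{3.4}$$

*Proof.* Since $|\widehat m'(\zeta)|\le\operatorname{Im}\widehat m(\zeta)/\operatorname{Im}\zeta$, identity (3.2) gives $|(m_+-m)(\zeta)|\le1/\operatorname{Im}\zeta$. At $z$, it follows that
$$|m-w|\le1/y,\qquad y|m|\ge X/2,\qquad N\le\theta X+1.$$
Also $|m'|\le N/y^2\le|m|/y$.

On the disc $|\zeta-z|\le y/4$, Cauchy's estimate gives $|(m_+-m)'|\le8/y^2$, and termwise differentiation gives $|m''|\le KN(z)/y^3$. As $|\delta|\le2y/X\le y/4$, both differences in the statement equal
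$$m'\delta-\frac{\widehat m'}{\widehat m}+O\Big(\frac1{yX}\Big),$$
with all functions evaluated at $z$. Now write
$$m'\delta-\frac{\widehat m'}{\widehat m}=m'\Big(\delta-\frac1w\Big)+m'\Big(\frac1w-\frac1m\Big)+\frac{m'-\widehat m'}{m}+\frac{\widehat m'}{\widehat m}\,\frac{\widehat m-m}{m}.$$
The first term is at most $(\theta+1/X)|w\delta-1|/y$ in modulus, and the second is at most $1/(yX)$. By (3.3), each of the last two is at most $2(\sqrt{\ell N}+\ell)/(yX)$. The claim follows from $|w\delta-1|\le3$, $\ell\ge1$ and $1/y=|w|/X$. ∎

## 4 Learning-Time Analysis

### 4.1 Unavoidable Growth and the Lower Bound

In this subsection $A\in\mathcal A_n(a)$, $F_0=A^{-1}$, and constants depend only on $a$. An exact characteristic starting at $z$ reaches $z+j/m_0(z)$ after $j$ compressions. The first lemma provides one that reaches the origin and is stable under perturbation.

**Lemma 4.1 (A characteristic through the origin).** *There is $b=b(a)\in(0,1)$ with the following property. For every $A\in\mathcal A_n(a)$ there are $t\in[b,1-b]$ and a closed disc $D\subset\{\operatorname{Im}z\ge b,\ |z|\le1/b\}$ such that $u(z)=-zm_0(z)/n$ takes the value $t$ in $D$, and $|u-t|\ge b$ on $\partial D$.*

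*Proof.* Let $\mathcal P$ be the weakly compact set of probability measures on $[-1/a,-1]\cup[1,1/a]$ that give mass at least $a$ to each interval. For $\mu\in\mathcal P$, put
$$u_\mu(z)=\int\frac z{z-\lambda}\,d\mu(\lambda),\qquad I(z)=\int\frac{\lambda}{|z-\lambda|^2}\,d\mu(\lambda).$$
Then $u=u_\mu$ for the empirical spectral measure of $F_0$.

At most $a^{-3}$ intervals of length $a^2$ cover $[1,1/a]$, so one of them has mass at least $a^4$. Take $x\in[1,1/a]$ in that interval. At $z=x+\mathrm ia^2$, the positive values of $\lambda$ contribute at least $1/2$ to $I(z)$, and the negative values contribute at least $-1/4$. Thus $I(z)>0$. By symmetry, $I$ is also negative somewhere on the line $\operatorname{Im}z=a^2$. Hence it vanishes at a point $z_*$ of that line. At this point,
$$t:=u_\mu(z_*)=\int\frac{|z_*|^2}{|z_*-\lambda|^2}\,d\mu>0,\qquad1-t=\int\frac{\lambda^2}{|z_*-\lambda|^2}\,d\mu>0.$$

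The analytic function $u_\mu$ tends to $1$ at infinity, so it is not constant. Choose a small closed disc about $z_*$ in the upper half-plane on whose boundary $u_\mu\ne t$. By locally uniform convergence and Rouché's theorem, the same $t$ and disc work for all measures near $\mu$, with half the boundary margin. A finite subcover of $\mathcal P$ gives a uniform $b$. ∎

**Proposition 4.1 (Growth under bounded average deviation).** *Let $J=\lceil tn\rceil$, with $t$ from Lemma 4.1. Let $F_0,F_1,\ldots,F_J$ be successive compressions along vectors $g^0,\ldots,g^{J-1}$, with $F_j$ nonsingular for $j<J$. Put $\ell_j=\ell(F_j,g^j)$. If $L\ge1$ and $\sum_{j<J}\ell_j\le nL$, then some $j<J$ satisfies*
$$\|F_j^{-1}\|_F^2\ge\frac{cn^2}{L},\qquad\frac{|(g^j)^\top F_j^{-1}g^j|}{\|F_j^{-1}g^j\|\,\|g^j\|}\le K\sqrt{\frac Ln}.\tag{4.1}$$

*Proof.* On $D$ we have $c_0n\le\operatorname{Im}m_0\le|m_0|\le n/c_0$ for some $c_0=c_0(a)>0$. Set
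$$\epsilon_0=\min\{b/16,c_0^2/2\},\qquad L'=4L/b,\qquad h=K_2L,\qquad\eta=h/n,$$
where $K_2=K_2(a)\ge1$ is chosen below. If $L/n$ exceeds a positive constant depending only on $a$, then (4.1) holds for $j=0$. We may therefore assume that $L/n$, $1/n$ and $\eta$ are as small as required.

*Step 1: choice of a time.* Let $j_*+1$ minimize $\sum_{q<j}\ell_q-L'j$ over $0\le j\le J$. Comparison with $j=J$ gives $j_*+1\ge J-bn/4>0$. Comparison with smaller indices gives
$$\sum_{j=j_*-q}^{j_*}\ell_j\le(q+1)L'\qquad(0\le q\le j_*).\tag{4.2}$$
Moreover, $0\le t-j_*/n\le b/4+1/n$.

*Step 2: a path ending at $\mathrm i\eta$.* For $z_0\in D$, put $w_0=m_0(z_0)$ and define $z_{j+1}=z_j+1/w_j$. For $j\ge1$, let $w_j$ be the point of the disc $\{w:|w-w_0|\le\epsilon_0|w_0|\}$ nearest to
$$m_j\big(\operatorname{Re}z_j+\mathrm i\max\{\operatorname{Im}z_j,\eta\}\big).$$
Then $z_{j_*}$ depends continuously on $z_0$, and $|1/w_j-1/w_0|\le2\epsilon_0/|w_0|$. Consequently,
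$$\Big|-\frac{w_0}n(z_{j_*}-\mathrm i\eta)-(u(z_0)-t)\Big|\le2\epsilon_0+\frac\eta{c_0}+\frac b4+\frac1n<b.$$
The winding number of $u-t$ on $\partial D$ is positive. The continuous function $-w_0(z_{j_*}-\mathrm i\eta)/n$ has the same winding number, so it vanishes in $D$. Fix $z_0$ with $z_{j_*}=\mathrm i\eta$.

*Step 3: the truncations are inactive.* Since $\operatorname{Im}w_j\ge c_0n/2$ and $|w_j|\le2n/c_0$,
$$\operatorname{Im}z_j\ge\eta+c(j_*-j)/n,\qquad X_j:=|w_j|\operatorname{Im}z_j\ge c(h+j_*-j).$$
Also $|z_j|\le K$, so $z_j\in\mathcal D$. For large $K_2$ we have $X_j\ge8$.

Suppose that $w_j=m_j(z_j)$ for all $j\le q$, where $q<j_*$. Lemma 3.3 with $\delta=1/w_j$ gives
$$\frac{|m_{q+1}(z_{q+1})-w_0|}{|w_0|}\le K\sum_{j<j_*}\left[\frac{\sqrt{\ell_j}}{(h+j_*-j)^{3/2}}+\frac{\ell_j}{(h+j_*-j)^2}\right]\le K\left[\sqrt{\frac{L'}h}+\frac{L'}h\right].$$
The second inequality follows from (4.2), Cauchy–Schwarz and summation by parts. Here $K$ is independent of $K_2$, so the bound is at most $\epsilon_0$ for large $K_2$. By induction, $w_j=m_j(z_j)$ for all $j\le j_*$.

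*Step 4: conclusion.* Take $F=F_{j_*}$ and $g=g^{j_*}$. By Step 3, $\operatorname{Im}m(\mathrm i\eta)\ge c_0n/2$ and $|m(\mathrm i\eta)|\le2n/c_0$. Therefore
$$\|F^{-1}\|_F^2\ge\frac{\operatorname{Im}m(\mathrm i\eta)}\eta\ge\frac{c_0n^2}{2h}.$$

By (4.2), $\ell_{j_*}\le L'$, while $N(\mathrm i\eta)\ge c_0h/2$. For large $K_2$, (3.3) thus gives $\operatorname{Im}\widehat m(\mathrm i\eta)\ge cn$ and $|\widehat m(\mathrm i\eta)|\le Kn$. Cauchy–Schwarz gives
$$|g^\top F^{-1}g-\widehat m(\mathrm i\eta)|\le\sum_\alpha\frac{\eta g_\alpha^2}{|\lambda_\alpha||\lambda_\alpha-\mathrm i\eta|}\le\|F^{-1}g\|\sqrt{\eta\operatorname{Im}\widehat m(\mathrm i\eta)}.$$
Since $\|F^{-1}g\|^2\ge\operatorname{Im}\widehat m(\mathrm i\eta)/\eta$, it follows that $|g^\top F^{-1}g|\le K\sqrt h\,\|F^{-1}g\|$.

Finally, $F$ has at least $bn$ eigenvalues, all of modulus at most $1/a$. Hence $N(\mathrm i)\ge a^2bn/2$. As $L'/n$ is small, (3.3) gives $\|g\|^2\ge\operatorname{Im}\widehat m(\mathrm i)\ge cn$. This proves (4.1). ∎

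**Theorem 4.1 (Lower bound for all skipping rules).** *Let $A\in\mathcal A_n(a)$, and let $(s^0,\ldots,s^{T-1})$ be isotropic. With probability at least $1-(nT)^{-n}$, the following statements hold simultaneously for all skipping rules. The constants depend only on $a$.*

*(i) If at least $(1-b)n$ updates are accepted, then some accepted update satisfies*
$$\|A-C^k\|_F\ge\frac{cn}{\sqrt{\log(nT)}},\qquad\frac{|(v^k)^\top s^k|}{\|v^k\|\|s^k\|}\le K\sqrt{\frac{\log(nT)}n}.$$

*(ii) Suppose that $M\ge\sqrt n$ and $\log(nT)\le c(n^2/M^2+\kappa^2n)$. For every $(M,\kappa)$-safeguarded rule and every $k\le T$, the error $A-C^k$ has at least $bn$ eigenvalues of modulus at least $a$.*

*Proof.* Put $L=2(K_1+3)\log(nT)/c_1$. First generate $J$ compressions from independent standard Gaussian vectors. By Lemma 3.2, the conditional expectation of $e^{c_1\ell_j/2}$ given the preceding vectors is at most $n^{K_1+1}$. Hence
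$$\mathbb P\Big(\sum_{j<J}\ell_j>nL\Big)\le(nT)^{-2n}.$$
Call a sequence of compressions exceptional if $F_0,\ldots,F_{J-1}$ are nonsingular and (4.1) fails for every $j<J$. By Proposition 4.1, this has probability at most $(nT)^{-2n}$. Being exceptional depends only on the flag of successive spans, because that flag determines each $g^j$ up to scale.

Now fix indices $k_1<\cdots<k_J<T$. Conditional on linear independence of the corresponding steps, their flag has a rotation-invariant law. This is the same law as in the Gaussian case. A union bound over at most $T^n$ index sets shows that, with the stated probability, no linearly independent subsequence is exceptional.

Apply this to the first $J$ accepted steps of any rule. At each of them, $v^k=F_j^{-1}g^j$, where $g^j$ is the projection of $s^k$ onto the range of $E^k$. Since $\|s^k\|\ge\|g^j\|$, (4.1) gives (i).

A safeguarded rule has $\|A-C^k\|_F\le\sqrt n+M\le2M$. If it accepts at least $(1-b)n$ updates, then (i) forces $n^2/M^2+\kappa^2n\le K\log(nT)$. For sufficiently small $c$, this contradicts the hypothesis of (ii). The conclusion follows from (3.1). ∎

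### 4.2 Spectral Regularity of the Reachable Errors

An upper bound must exclude errors with many large eigenvalues of comparable size, from which acceptable steps can be too rare. In this subsection, in Proposition 4.2 and in Theorem 4.2, the only assumption on $A$ is $\|A\|\le1$. Constants are absolute unless marked otherwise.

**Lemma 4.2 (Resolvent upper bound).** *There is $K_0\ge1$ with the following property. Let $L\ge1$ and $\eta=K_0L/n\le1/4$. If the first $j$ accepted steps have deviation level at most $L$, then $|m_j(\mathrm i\eta)|\le16n$.*

*Proof.* Put
$$B(y)=8n\big(1+(\eta/y)^{1/4}\big),\qquad\Omega_j=\Big\{z:\operatorname{Im}z\ge\eta,\ |z|\le\frac12-\frac j{4n}\Big\}.$$
We show by induction that $|m_j(z)|\le B(\operatorname{Im}z)$ on $\Omega_j$. This suffices because $j\le n$. The eigenvalues of $F_0$ have modulus at least one, so $|m_0|\le2n$ on $\Omega_0$.

Suppose that the bound holds at $j$, but $w=m_{j+1}(z)$ has $|w|>B(y)$ for some $z\in\Omega_{j+1}$ with $y=\operatorname{Im}z$. With $X,\theta$ as in Lemma 3.3, put
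$$\nu=\frac LX\le\frac{\eta}{8K_0y},\qquad\delta=\frac1w-\frac{\mathrm i\sqrt\nu}{|w|},\qquad\Delta=\frac{\theta+\sqrt\nu}X\le1.$$
Then $|\delta|\le2/|w|\le1/(4n)$ and $\operatorname{Im}(z-\delta)=y(1+\Delta)$, so $z-\delta\in\Omega_j$. Lemma 3.3 gives
$$\frac{|m_j(z-\delta)-w|}{|w|}\le K\,\frac{\theta\sqrt\nu+\sqrt{\theta\nu}+\nu}X\le K\nu^{1/4}\Delta.$$
On the other hand, $1-(1+\Delta)^{-1/4}\ge\Delta/8$, so
$$B(y(1+\Delta))\le B(y)\big(1-\tfrac1{16}(\eta/y)^{1/4}\Delta\big).$$
For large $K_0$, these estimates give $|m_j(z-\delta)|>B(y(1+\Delta))$. This contradicts the induction hypothesis. ∎

Fix $\epsilon\in(0,1)$ and $L\ge1/\epsilon$ with $\eta=K_0L/n\le1/4$. Put
$$p=\lceil\epsilon L\rceil,\qquad\omega=e^{-1-2/\epsilon},\qquad H=16K_0L.$$
Order the eigenvalues of the current $F$ by increasing modulus, and let $g$ be the projection of the step onto its domain. Call the step *regular* if $\ell(F,g)\le L$ and, when $d\ge p$, also $\sum_{\alpha\le p}g_\alpha^2\ge\omega p$. Call an error *regular* if all accepted steps leading to it were regular.

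By Lemma 3.2 and (2.4), a standard Gaussian step is irregular with conditional probability at most
$$2n^{K_1}e^{-c_1L}.\tag{4.3}$$
At a regular error, Lemma 4.2 gives the first two bounds below. For a regular step, (3.3) then gives the third:
$$|m(\mathrm i\eta)|\le16n,\qquad N(\mathrm i\eta)\le H,\qquad\eta|\widehat m(\mathrm i\eta)|\le3H.\tag{4.4}$$

**Lemma 4.3 (Few large eigenvalues).** *There is $K_\epsilon$, depending only on $\epsilon$, such that the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of every regular error satisfy*
$$\sum_{\alpha>2p}\sigma_\alpha^2\le K_\epsilon\,n^2/L.$$

*Proof.* Let $t_1\le\cdots\le t_d$ be the eigenvalue moduli of $F$, so that $\sigma_\alpha=1/t_\alpha$. Define
$$\varphi_y(t)=\tfrac12\log(1+y^2/t^2),\qquad\Psi=\sum_{\alpha>p}\varphi_\eta(t_\alpha),\qquad\Lambda=\frac{12H}{\omega\epsilon L}.$$
The number $\Lambda>1$ depends only on $\epsilon$. For $t\ge\eta/\Lambda$ we have $\varphi_\eta(t)\le\Lambda^2\eta^2/(t^2+\eta^2)$. Thus (4.4) implies
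$$\Psi\le\Lambda^2H\quad\text{if }d\le p\text{ or }t_{p+1}\ge\eta/\Lambda.\tag{4.5}$$
We claim that $\Psi\le2\Lambda^2H$ at every regular error. This holds initially by (4.5).

Consider a regular accepted step. Mark the new quantities by $+$, and put $t_0^+=0$. By Cauchy interlacing, the numbers of eigenvalues of $F$ and $F_+$ in any interval differ by at most one. Hence
$$t_{\alpha-1}\le t_\alpha^+\le t_{\alpha+1}\tag{4.6}$$
whenever the terms are defined. By (4.5) for $F_+$, we may assume that $d\ge p+2$ and $\rho:=t_{p+1}^+<\eta$.

Write $\varphi_\eta=\psi+\varphi_\rho$, where
$$\psi(t)=\tfrac12\log\frac{t^2+\eta^2}{t^2+\rho^2}$$
is decreasing on $[0,\infty)$. Identity (3.2) gives
$$\sum_{\alpha=0}^{d-1}\big[\psi(t_\alpha^+)-\psi(t_{\alpha+1})\big]=\log\frac{\eta|\widehat m(\mathrm i\eta)|}{\rho|\widehat m(\mathrm i\rho)|}.$$
Every summand is nonnegative by (4.6). Since $t_p\le\rho$,
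$$\rho|\widehat m(\mathrm i\rho)|\ge\sum_{\alpha\le p}\frac{\rho^2g_\alpha^2}{t_\alpha^2+\rho^2}\ge\frac{\omega p}2.$$
The sum of the $\psi$-differences is therefore at most $\log(\Lambda/2)$. The inequalities $t_{\alpha+2}^+\ge t_{\alpha+1}$ also give
$$\sum_{\alpha=p+1}^{d-1}\big[\varphi_\rho(t_\alpha^+)-\varphi_\rho(t_{\alpha+1})\big]\le2\varphi_\rho(\rho)=\log2.$$
Adding the two estimates yields
$$\Psi^+\le\Psi-\varphi_\eta(t_{p+1})+\log\Lambda.$$
If $t_{p+1}\le\eta/\Lambda$, then $\Psi^+\le\Psi$. Otherwise (4.5) gives $\Psi^+\le\Lambda^2H+\log\Lambda\le2\Lambda^2H$. This proves the claim.

Suppose that $d>2p$, since otherwise there is nothing to prove. Then $p\,\varphi_\eta(t_{2p})\le2\Lambda^2H$ and $H/p\le16K_0/\epsilon$. Hence $t_{2p}\ge\eta/\Lambda'$, where $\Lambda'$ depends only on $\epsilon$. It follows that
$$\sum_{\alpha>2p}t_\alpha^{-2}\le(1+\Lambda'^2)\frac{N(\mathrm i\eta)}{\eta^2}\le K_\epsilon\frac{n^2}L.\qquad∎$$

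### 4.3 Acceptance Probability and the Matching Upper Bound

Define
$$\Xi=\frac{n^2}{M^2}+\kappa^2n+\log n,\qquad L=K_*\Xi.$$
First $\epsilon$ is chosen sufficiently small, and then $K_*$ sufficiently large. Finally, $K_3$ is chosen so large that the conditions
$$n\ge K_3,\qquad M\ge K_3\sqrt n,\qquad0\le\kappa\le1/K_3\tag{4.7}$$
imply $K_0L/n\le1/4$ and $M\ge120\sqrt n$. All three constants are absolute.

**Proposition 4.2 (Acceptance probability).** *Assume (4.7). Let $E\ne0$ be a regular error with $\|A-E\|_F\le M$. The standard rule accepts a standard Gaussian step $s$ with probability at least $e^{-c_1L/4}$.*

*Proof.* Put $x=c_1L/12\le n$ and $S=\|E\|_F$. The choice of $K_*$ makes $x$ large and ensures that $\sqrt{x/n}\ge48\kappa$. In each of three cases we give an event of probability at least $e^{-3x}$ on which the update is accepted.

Write $E=\xi uu^\top+E_\perp$, where $u$ is a unit eigenvector whose eigenvalue satisfies $|\xi|=\|E\|$. Write $s=\gamma u+s_\perp$ with $s_\perp\perp u$. The variables $\gamma$ and $s_\perp$ are independent. By Markov's inequality, with probability at least $7/9$,
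$$\|E_\perp s\|\le3S,\qquad\|s_\perp\|^2\le9n.\tag{4.8}$$

*Case 1: $S\le M/30$ and $|\xi|\ge S/\sqrt x$.* Fix $s_\perp$ satisfying (4.8). Throughout at least one of the ranges $\gamma^2\in[x,2x]$ and $\gamma^2\in[4x,5x]$,
$$|s^\top Es|=|\gamma^2\xi+s^\top E_\perp s|\ge x|\xi|.$$
Each range has probability at least $2e^{-3x}$. In both ranges $\|Es\|^2\le14x\xi^2$, and so
$$\frac{\|Es\|^2}{|s^\top Es|}\le14S,\qquad\frac{|s^\top Es|}{\|Es\|}\ge\frac{\sqrt x}{12},\qquad\|s\|^2\le16n.\tag{4.9}$$
These inequalities imply the denominator test. They also give $\|C_{\rm trial}\|_F\le\sqrt n+15S\le M$.

*Case 2: $S\le M/30$ and $|\xi|<S/\sqrt x$.* Let $\mathbb Q$ be the centered Gaussian law with covariance $I\pm\sqrt x\,E/(2S)$, where the sign satisfies $\pm\operatorname{tr}E\ge0$. The covariance has eigenvalues $1+\zeta_\alpha\in[1/2,3/2]$. Under $\mathbb Q$, the mean of $s^\top Es$ has modulus at least $\sqrt xS/2$, and its variance is at most $9S^2/2$. By Chebyshev's and Markov's inequalities, the event
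$$\mathcal B=\{|s^\top Es|\ge\sqrt xS/4,\ \|Es\|\le3S,\ \|s\|^2\le16n\}$$
has $\mathbb Q(\mathcal B)\ge1/2$. The relative entropy with respect to the standard Gaussian law is
$$\mathrm{KL}=\tfrac12\sum\big(\zeta_\alpha-\log(1+\zeta_\alpha)\big)\le\tfrac12\sum\zeta_\alpha^2=x/8.$$
The entropy inequality $\mathbb Q(\mathcal B)\log(1/\mathbb P(\mathcal B))\le\mathrm{KL}+\log2$ gives $\mathbb P(\mathcal B)\ge e^{-x/4}/4$. On $\mathcal B$, (4.9) holds.

*Case 3: $S>M/30$.* For large $K_*$ we have $K_\epsilon n^2/L\le S^2/2$ and $n\le\sqrt L\,S$. Lemma 4.3 gives $2p\xi^2\ge S^2/2$. Therefore
$$S\le3\sqrt{\epsilon L}\,|\xi|,\qquad|\xi|\ge S/\sqrt n\ge4.\tag{4.10}$$
By (4.4) and Cauchy–Schwarz,
$$|\operatorname{tr}E|\le|m(\mathrm i\eta)|+\sum_\alpha\frac{\eta}{|\lambda_\alpha||\lambda_\alpha-\mathrm i\eta|}\le16n+S\sqrt H\le K\sqrt L\,S.$$
Here and below, $K$ is independent of $\epsilon$ and $K_*$. With probability at least $1/2$, both (4.8) and $|s^\top E_\perp s|\le K\sqrt L\,S$ hold. Independently, $\gamma^2\ge x$ with probability at least $2e^{-x}$.

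On the intersection of these events, (4.10) gives
$$s^\top Es=\gamma^2\xi(1+\vartheta),\qquad Es=\gamma\xi(u+\tilde u),\qquad|\vartheta|+\|\tilde u\|\le K\sqrt\epsilon.$$
For small $\epsilon$, the SR1 correction is therefore
$$U=\frac{\xi(u+\tilde u)(u+\tilde u)^\top}{1+\vartheta}=\xi uu^\top+R,$$
where $R$ has nuclear norm at most $|\xi|/20$. The current model $C=A-E$ satisfies $\|C\|\le5|\xi|/4$ and $\xi u^\top Cu\le|\xi|-\xi^2\le-3\xi^2/4$. Consequently,
$$\|C+U\|_F^2-\|C\|_F^2\le\Big(-\frac32+\frac18+\frac{441}{400}\Big)\xi^2<0,$$
so the cap is respected. The normalized denominator is at least
$$\frac{|\gamma|}{2\sqrt{\gamma^2+9n}}\ge\frac12\sqrt{\frac x{10n}}\ge\kappa.\qquad∎$$

**Theorem 4.2 (Upper bound for the standard rule).** *Let $\|A\|\le1$, assume (4.7), and let the step directions be independent and uniform. With probability at least $1-1/n$, the standard rule has $\tau\le e^{K\Xi}$, where $K$ is absolute.*

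*Proof.* By scale invariance, the steps may be taken standard Gaussian. Let $T=\lfloor e^{c_1L/2}\rfloor$. By (4.3), an irregular step occurs before time $\min\{T,\tau\}$ with probability at most $2n^{K_1}e^{-c_1L/2}$.

Take $n$ consecutive blocks of $\lfloor T/n\rfloor$ steps. Each acceptance lowers the rank of the error by one. If $\tau>T$ and all steps are regular, some block therefore starts at a nonzero regular error and contains no acceptance. By Proposition 4.2, this has probability at most
$$n\exp\big(-\lfloor T/n\rfloor e^{-c_1L/4}\big).$$
Since $L\ge K_*\log n$, each of the two failure probabilities is at most $1/(2n)$ for large $K_*$. ∎

**Corollary 4.1 (Sharp learning time).** *Let $A\in\mathcal A_n(a)$, assume (4.7), and let the step directions be independent and uniform. With probability at least $1-2/n$, the standard rule satisfies*
$$c(a)\Big(\frac{n^2}{M^2}+\kappa^2n+\log n\Big)\le\log\tau\le K\Big(\frac{n^2}{M^2}+\kappa^2n+\log n\Big).$$

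*Proof.* The upper bound is Theorem 4.2. Apply Theorem 4.1(ii) with the largest admissible $T$. This gives $\log(n\tau)\ge c(n^2/M^2+\kappa^2n)$, an inequality that holds trivially if no $T\ge1$ is admissible. Also $\tau\ge n$ by (3.1). Together these prove the lower bound. ∎

**Remark 4.1 (Source of the delay).** The following comparisons show what each hypothesis contributes.

- Without safeguards, Gaussian steps have nonzero denominators almost surely until the error vanishes. Thus $\tau=n$ for nonsingular $A$.
- If $A\succeq0$, then $0\preceq C^k\preceq A$ for all $k$. A cap $M\ge\|A\|_F$ is never active.
- Steps along an orthonormal eigenbasis of $A$ recover it within $n$ updates under the cap $M=\|A\|_F$. Some restriction on how the steps depend on $A$ is therefore necessary.
- The Powell symmetric Broyden update [15] replaces $E$ by $PEP$, where $P$ projects onto $s^\perp$. It keeps $\|C^k\|_F\le2\|A\|_F$, and along independent uniform directions $\mathbb E\|E^k\|_F^2\le(1-1/n)^k\|A\|_F^2$. Bounded models can thus learn quickly from the same gradient information.

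## 5 An Example for the VR-QN-SQCQP Method

The local stability theorem of [1] assumes that the curvature error along the relevant direction is small compared with the length of that direction. The next example shows how long the corresponding ratio can remain large along the computed directions, even when they explore the whole space.

Consider Algorithm 1 of [1] with refresh probability $p_{\rm ref}=1$, zero initial multiplier and one constraint $r(x)\le0$. The gradient is then exact, and the objective model stays equal to $I$. The unregularized subproblem, assumed here to be solved globally, is
$$\min_d\ \nabla f(x^k)^\top d+\tfrac12\|d\|^2\quad\text{s.t.}\quad r(x^k)+\nabla r(x^k)^\top d+\tfrac12d^\top C^kd\le0.$$
Take the Armijo parameter $\sigma\le1/4$, the descent parameter $\gamma_\Phi\le1$, any $\kappa$, and any cap at most $M$.

**Theorem 5.1 (Persistent directional error).** *There is $c=c(a)>0$ with the following property. Let $A\in\mathcal A_n(a)$, $M\ge\sqrt n$, $T\ge1$ and $nT\le\exp(cn^2/M^2)$. Put $r(x)=\frac12x^\top Ax-M-5$. There are a starting point and a function $f\in C^\infty(\mathbb R^n)$ with $\|\nabla^2f-I\|\le1/10$ such that, for a sufficiently small stopping tolerance:*

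*(i) the first $T$ iterations take unit steps, with the constraint inactive;*

*(ii) any $4n$ consecutive normalized steps among them form a matrix whose smallest singular value is at least $1/4$;*

*(iii) $\|(C^k-\nabla^2r(x^k))d^k\|\ge c\|d^k\|$ for every $k<T$.*

*Proof.* Run the standard rule on independent standard Gaussian vectors $s^0,\ldots,s^{T-1}$. By Theorem 4.1(ii), with probability at least $1-(nT)^{-n}$, every $E^k$ has rank at least $bn$.

Given such an $E^k$, (2.4) and (3.1) give $\|E^ks^k\|\ge a\sqrt{bn}/2$, except with probability $e^{-c'n}$ for some $c'=c'(a)>0$. Also $\|s^k\|\le2\sqrt n$, except with probability $e^{-n/2}$. An $n\times4n$ standard Gaussian matrix has smallest singular value at least $\sqrt n/2$, except with probability $e^{-n/8}$ [16]. Since $2\le nT\le e^{cn}$, a union bound succeeds when $c$ is small. Fix an outcome for which all these estimates hold. The directions $u_k=s^k/\|s^k\|$ then satisfy (ii) and (iii).

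It remains to make the algorithm follow these directions. For a small absolute constant $q>0$, put
$$x^k=-\sum_{j=k}^{T-1}q^ju_j\qquad(0\le k\le T).$$
Choose a smooth function $\chi$ equal to one on $(-\infty,1/16]$ and to zero on $[1/4,\infty)$. Define
$$f(x)=\tfrac12\|x\|^2-\sum_{k<T}\chi\big(q^{-2k}\|x-x^k\|^2\big)\,(x^{k+1})^\top(x-x^k).$$
For $k<T$ we have $\big|\|x^k\|-q^k\big|\le2q^{k+1}$, so the summands have disjoint supports for small $q$. Each has Hessian norm at most $Kq$, with $K$ absolute. Choose $q$ so that $Kq\le1/10$.

By construction, $-\nabla f(x^k)=x^{k+1}-x^k=q^ku_k$. This vector is the unconstrained minimizer of the subproblem. Since $\|x^k\|\le2$, the constraint model there is at most $4+M/2-M-5<0$. Hence $d^k=q^ku_k$, with zero multiplier.

All $x^k$ are strictly feasible, so the merit function agrees with $f$ near them. Its directional derivative along $d^k$ is $-\|d^k\|^2$, and
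$$f(x^{k+1})\le f(x^k)-\tfrac9{20}\|d^k\|^2.$$
The descent test and the Armijo test both accept the unit step. The gradients at $x^0,\ldots,x^{T-1}$ are nonzero, so a sufficiently small tolerance prevents earlier termination. ∎

In particular, take a cap at most $R\|A\|_F$ with $R\ge1$ fixed. The directional error can then persist for $\lfloor n^{-1}\exp(cn/R^2)\rfloor$ iterations. The consistency assumption of [1] is asymptotic and is not contradicted. The example shows that, with such a cap, uniform linear independence cannot guarantee even a fixed small directional error within a number of iterations polynomial in $n$.

## 6 Conclusion and Future Scope

For Hessians in $\mathcal A_n(a)$, independent uniform directions and parameters satisfying (4.7), the logarithm of the learning time of the safeguarded SR1 constraint model has order $n^2/M^2+\kappa^2n+\log n$. Along isotropic steps, no other way of deciding which updates to skip improves this order while enforcing the same safeguards. Avoiding the delay requires looser safeguards, a change in the update itself, or steps that adapt to the Hessian.

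The constants have not been optimized, and the results are asymptotic in the dimension. They concern the learning of curvature and give no lower bound on the number of iterations needed to reach a KKT point. They also do not explain the cap experiment of [1], whose constraint functions are convex. It remains open whether the steps generated by an active indefinite constraint adapt enough to avoid the delay.
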